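# Tight Time–Approximation Trade-Offs for Learning Bayesian Networks with 0/1 Scores by Monotone Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kundu, Parviainen and Saurabh approximate the optimal Bayesian network on $n$ vertices within any fixed rational ratio $\rho$ by dynamic programming with $\mathcal O^*(2^{\rho n})$ operations. We ask how far this trade-off can be improved by monotone real circuits, a model that contains their algorithm and allows every non-decreasing binary operation. Let $\beta(\rho)=1+\rho(1-\rho)^{(1-\rho)/\rho}$. First, we prove unconditionally that for all fixed $\rho\in(0,1]$ and $\zeta>0$, such circuits need $\beta(\rho)^{(1-\zeta)n}$ gates to reach ratio $\rho$. This holds for 0/1 scores and $\mathcal O(\log n)$ candidate parents per vertex, so the input has polynomial size. Second, we prove the same bound for vanishing ratios $\rho=\omega(\log n\log\log n/n)$, on inputs of size $n^{\mathcal O(\log\log n)}$. For 0/1 scores, the base $\beta(\rho)$ is optimal. For arbitrary non-negative scores, it follows that monotone circuits cannot divide the exponent $\rho n$ by more than $e\ln 2<1.89$.

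**Keywords:** Bayesian Network Structure Learning, Approximation Algorithms, Lower Bounds, Monotone Circuits.

## 1. Introduction

A Bayesian network describes a joint distribution through a directed acyclic graph (DAG) on its variables. In score-based learning, every vertex has a list of potential parent sets with local scores, and one looks for a DAG of maximum total score. The problem is NP-hard (Chickering, 1996), and dynamic programming solves it in time $\mathcal O^*(2^n)$ (Silander and Myllymäki, 2006).

For non-negative scores, one can give up accuracy to gain speed. Ziegler (2008) obtains ratio $1/m$ in polynomial time when in-degrees are at most $m$. Kundu et al. (2024) need no bound on the in-degree. They run the dynamic program of Parviainen and Koivisto (2013) on a few bucket orders and obtain ratio $\rho$ with $\mathcal O^*(2^{\rho n})$ operations, beyond reading the input. They prove no lower bound for this trade-off.

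Conditional lower bounds are known for exact learning (Harviainen et al., 2025) and for polytrees (Harviainen et al., 2026). The former rests on the Strong Exponential Time Hypothesis, which recent subexponential algorithms for $k$-SAT refute (see MIT Hardness Group, 2026). We therefore look for unconditional bounds. We work with monotone real circuits (Pudlák, 1997; Haken and Cook, 1999), whose gates may compute maxima, minima, sums, averages or any other non-decreasing function of two arguments. The answer is governed by
$$\beta(\rho)=1+\rho(1-\rho)^{(1-\rho)/\rho},\qquad \beta(1)=2 .$$

First, we consider a fixed ratio $\rho$. For every $\zeta>0$, monotone circuits need $\beta(\rho)^{(1-\zeta)n}$ gates, even for 0/1 scores and $\mathcal O(\log n)$ candidate parents per vertex (Theorem 8). A simple circuit attains the base $\beta(\rho)$ for 0/1 scores (Proposition 2). For example, the optimal base for ratio $1/2$ on such inputs is exactly $5/4$.

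Second, we let $\rho$ tend to zero, as the algorithm of Kundu et al. permits. If $\rho n=\omega(\log n\log\log n)$, the same bound holds on inputs of size $n^{\mathcal O(\log\log n)}$ (Theorem 9). Both results extend to randomised circuits (Corollary 10).

The function $\beta$ is due to Esmer et al. (2022). They show that it is the base of approximate brute force for subset minimisation, and that it is optimal when solutions are accessible only through a membership oracle. Query arguments of this kind say nothing about an input of polynomial size, which can be read in full. Jukna and Seiwert (2020) prove approximation lower bounds for other problems in the weaker model of $(\max,+)$ circuits. For monotone circuits, the bounds we know for approximating cliques in $n$-vertex graphs have exponents of at most about $\sqrt n$ (see Błasiok and Meierhöfer, 2025). Here the exponent for a fixed ratio is linear in $n$, and we determine its coefficient. The main new ingredient is a family of almost $\beta(\rho)^n$ vertex sets whose members can be list-decoded *locally* from any large enough subset (Lemma 7).

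The scope of these results is limited in several ways. Algorithms that subtract or branch on comparisons, such as branch-and-bound, are not covered. The hard instances are random, their scores are not derived from data, and the constant in $\mathcal O(\log n)$ is large and depends on $\rho$ and $\zeta$. Tightness is claimed only for 0/1 scores. Finally, the bounds are measured in the number of vertices, and they do not improve the monotone bounds known in terms of input length (Cavalar et al., 2022; Sheshadri, 2026).

## 2. Preliminaries

### 2.1. Notation

We write $[m]=\{1,\dots,m\}$, $\ln^+y=\ln\max(1,y)$ and $H(y)=-y\ln y-(1-y)\ln(1-y)$, with $0\ln0=0$. For $0<\sigma\le\alpha\le1$, let
$$R(\sigma,\alpha)=H(\sigma)-\alpha H(\sigma/\alpha)=\int_\alpha^1\ln\frac{a}{a-\sigma}\,da=\int_0^\sigma\ln\frac{1-y}{\alpha-y}\,dy. \tag{1}$$
All three expressions equal $(\alpha-\sigma)\ln(\alpha-\sigma)-\alpha\ln\alpha-(1-\sigma)\ln(1-\sigma)$.

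**Observation 1** *For $0<\rho\le1$, the maximum of $R(\rho\alpha,\alpha)$ over $\alpha\in(0,1]$ is $\ln\beta(\rho)$, and it is attained at some $\alpha<1$. Moreover, $\ln\beta(\rho)\ge\rho/e$, and $\ln\beta(\rho)=(1+o(1))\rho/e$ as $\rho\to0$.*

**Proof** Let $z=\beta(\rho)-1=e^{-H(\rho)/\rho}\le\rho$ and $y=\rho\alpha$. Then $R(\rho\alpha,\alpha)=H(y)+y\ln z$. This has maximum $\ln(1+z)$, at $y=z/(1+z)<\rho$. The first integral in (1) is at least $\sigma\ln(1/\alpha)$, so $\alpha=1/e$ gives the inequality. The last claim holds because $z/\rho\to1/e$. ■

A *$p$-random* subset contains each element independently with probability $p$. We use two standard inequalities.

- **Hoeffding's inequality** (Hoeffding, 1963). A sum of $m$ independent $[0,1]$-valued variables deviates from its mean by $\theta m$ or more, in a given direction, with probability at most $e^{-2\theta^2m}$. This remains true if the variables form independent groups, each sampled without replacement. It also holds for any function of $m$ independent variables that changes by at most 1 when one variable changes (McDiarmid, 1989).
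- **Janson's inequality** (Janson et al., 2000, Theorem 2.14). Let $\mathcal G$ be a non-empty family of non-empty sets. Let $\mu=\sum_{B\in\mathcal G}p^{|B|}$, and let $\Lambda$ be the sum of $p^{|B\cup B'|}$ over all ordered pairs of intersecting members, including $B=B'$. A $p$-random set contains no member of $\mathcal G$ with probability at most $e^{-\mu^2/(2\Lambda)}$.

### 2.2. Bayesian Network Structure Learning (BNSL)

Let $V$ be a set of $n$ vertices. A *template* $\mathcal P$ gives each $v\in V$ a family $\mathcal P_v$ of subsets of $V\setminus\{v\}$, its potential parent sets. We write $|\mathcal P|=\sum_v|\mathcal P_v|$. The vertices that occur in members of $\mathcal P_v$ are the *candidate parents* of $v$. The parent set of $v$ in a DAG $D$ is $Pa_v^D$.

> $\rho$-Approximate BNSL on $\mathcal P$
> **Input:** A score $f_v(P)\ge0$ for each $v\in V$ and $P\in\mathcal P_v$. All other parent sets have score 0.
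> **Question:** Compute a number between $\rho\cdot\mathrm{OPT}(f)$ and $\mathrm{OPT}(f)$, where $\mathrm{OPT}(f)$ is the maximum of $\sum_vf_v(Pa_v^D)$ over all DAGs $D$ on $V$.

### 2.3. Monotone Circuits

A *monotone circuit* of size $M$ is a sequence $g_1,\dots,g_M$ of real functions of the input, called gates. Each gate $g_i$ has one of two forms:

1. a *local gate*, which is an arbitrary non-decreasing function of the scores of one vertex;
2. $\phi(g_{i'},g_{i''})$, where $i',i''<i$ and $\phi:\mathbb R^2\to\mathbb R$ is non-decreasing in both arguments.

The circuit *has ratio $\rho$* if its output $g_M$ solves the problem above. It may depend arbitrarily on the template. The usual definition allows only single inputs and constants as local gates, so our definition makes the lower bounds stronger.

For each bucket order, the algorithm of Kundu et al. evaluates
$$G(U)=\max_{v}\Big(G(U\setminus\{v\})+\max_{P\subseteq U\setminus\{v\}}f_v(P)\Big),$$
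where $U$ and $U\setminus\{v\}$ range over downward closed sets of the order. It then takes the maximum over the orders. For fixed rational $\rho$, this is a monotone circuit of size $\mathcal O^*(2^{\rho n})$.

For 0/1 scores, the approximate brute force of Esmer et al. (2022) adapts directly. We include the proof because it shows that our lower bounds are tight.

**Proposition 2** *For every template $\mathcal P$ and every $\rho\in(0,1]$, some monotone circuit of size $\beta(\rho)^n(n+|\mathcal P|)^{\mathcal O(1)}$ has ratio $\rho$ on 0/1 scores.*

**Proof** Call $S\subseteq V$ *feasible* if some DAG gives score 1 to every vertex of $S$. Subsets of feasible sets are feasible, and $\mathrm{OPT}(f)$ is the largest size of a feasible set. To test $S$, mark all vertices outside $S$. Then, for $n$ rounds, mark each vertex that has a parent set of score 1 consisting of marked vertices. The set $S$ is feasible exactly when all vertices become marked. This takes polynomially many min and max gates.

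Let $t\in[n]$ and $s=\lceil\rho t\rceil$. The function $\ln\frac{n-y}{t-y}$ is non-negative and non-decreasing on $[0,t)$. By (1) and Observation 1,
$$\ln\frac{\binom ns}{\binom ts}=\sum_{i=0}^{s-1}\ln\frac{n-i}{t-i}\le\ln n+\int_0^{\rho t}\ln\frac{n-y}{t-y}\,dy\le\ln n+n\ln\beta(\rho).$$
Draw $\lceil n^2\beta(\rho)^n\rceil$ random $s$-sets. A fixed $t$-set contains none of them with probability at most $e^{-n}$, so for some outcome every $t$-set contains one. Fix such a family for each $t$. The circuit outputs the largest size of a feasible set in these families, or 0 if there is none. ■

## 3. Lower bound for constant approximation ratios

We build two distributions of scores with very different optima. In the first, the vertices of a hidden set $T$ can all take their parents from outside $T$. In the second, the scores are random. We begin with a criterion under which monotone circuits cannot tell two such distributions apart.

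### 3.1. Sunflowers

The first lemma is a form of the robust sunflower lemma of Rossman (2014). Its proof uses the reduction to spread families, as in Alweiss et al. (2021). For a family $\mathcal F$, let $\mathcal F_Z=\{B\in\mathcal F:Z\subseteq B\}$.

**Lemma 3** *Let $j\ge1$, $\tau\ge1$ and $\kappa\ge4j\tau/p$. Let $\mathcal F$ be a family of more than $\kappa^j$ sets of size $j$. Then there is a set $Z$ with $|Z|<j$ and $\mathcal F_Z\neq\emptyset$ such that, with probability at least $1-e^{-\tau}$, a $p$-random set contains $B\setminus Z$ for some $B\in\mathcal F_Z$.*

**Proof** Choose $Z$ to maximise $|\mathcal F_Z|\kappa^{|Z|}$. The empty set gives a value above $\kappa^j$, so $\mathcal F_Z\ne\emptyset$ and $|Z|<j$. By maximality, a set $U$ disjoint from $Z$ lies in at most a $\kappa^{-|U|}$ fraction of $\mathcal F_Z$. For the family $\{B\setminus Z:B\in\mathcal F_Z\}$, grouping pairs by their intersection gives
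$$\frac{\Lambda}{\mu^2}\le\sum_{i\ge1}\binom ji(\kappa p)^{-i}\le e^{1/(4\tau)}-1\le\frac1{2\tau}.$$
Janson's inequality completes the proof. ■

Let $\Omega$ be a finite set partitioned into $n$ parts $\Omega_v$, one for each $v\in V$. A monotone circuit *on $\Omega$* takes a set $Y\subseteq\Omega$ as input, and each local gate is a non-decreasing function of $Y\cap\Omega_v$ for one $v$.

The next lemma follows the approximation method of Razborov (1985), in the form used by Harnik and Raz (2000) and Cavalar et al. (2022). Real-valued gates are handled by discarding inputs gate by gate, in the spirit of Haken and Cook (1999) and Garg et al. (2018).

**Lemma 4** *Let $X$ be a random subset of $\Omega$ with exactly one element in each part, and let $Y$ be a $p$-random subset of $\Omega$. Let $1\le r\le n/5$ be an integer, let $0<\Delta\le1$, and let $\mathcal Y_0$ be a family of subsets of $\Omega$. Assume that*

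- *(a) $\Pr[A\subseteq X]\le\Delta$ whenever $|A|>r$,*
- *(b) $\Pr[Y\notin\mathcal Y_0]\le p^r/2$, and*
- *(c) $2(|\Omega|+1)^{2r}\le\Delta p^re^{n^2}$.*

*If a monotone circuit on $\Omega$ outputs a larger value on every possible $X$ than on every member of $\mathcal Y_0$, then its size is at least $(p/n^4)^{2r}/(2\Delta)$.*

**Proof** Let the gates be $g_1,\dots,g_M$. We may assume $M<1/\Delta$. We define families $\mathcal Y_0\supseteq\mathcal Y_1\supseteq\dots\supseteq\mathcal Y_M$. Given $\mathcal Y_{i-1}$, say that $A\subseteq\Omega$ *forces* the value $y$ at gate $i$ if
$$\Pr\big[Y\in\mathcal Y_{i-1},\ A\subseteq Y,\ g_i(Y)<y\big]\le e^{-(|A|+1)n^2}.$$
Obtain $\mathcal Y_i$ by removing the displayed event from $\mathcal Y_{i-1}$ for every pair $(A,y)$ such that $|A|\le r$ and $A$ forces $y$ at gate $i$.

For fixed $A$ and $i$, the removed events are nested subsets of a finite space, so their union has probability at most $e^{-n^2}$. By (b) and (c),
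$$\Pr[Y\notin\mathcal Y_M]\le p^r/2+M(|\Omega|+1)^re^{-n^2}<p^r. \tag{2}$$

For each possible $X$, fix a smallest set $C_i(X)\subseteq X$ that forces $g_i(X)$ at gate $i$. It exists because $X$ itself qualifies, by monotonicity. The definition of $\mathcal Y_i$ gives the implication
$$|C_i(X)|\le r\ \text{ and }\ C_i(X)\subseteq Y\in\mathcal Y_i\quad\Longrightarrow\quad g_i(Y)\ge g_i(X). \tag{3}$$

**Every $X$ has a gate with $r<|C_i(X)|\le2r$.** If $|C_M(X)|\le r$, then by (2) some $Y\in\mathcal Y_M$ contains $C_M(X)$, and (3) contradicts the assumption on the output. So there is a first gate $i$ with $|C_i(X)|>r$. It is not local, since at a local gate the singleton $X\cap\Omega_v$ forces $g_i(X)$. Hence $g_i=\phi(g_{i'},g_{i''})$. By (3), every $Y\in\mathcal Y_{i-1}$ that contains $C_{i'}(X)\cup C_{i''}(X)$ satisfies $g_i(Y)\ge g_i(X)$. This union therefore forces $g_i(X)$, and it has at most $2r$ elements.

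**Every gate has few such sets.** Fix $i$ and $r<j\le2r$. Let $\mathcal F$ be the family of all sets $C_i(X)$ of size $j$, and let $\kappa=n^4/p$. Suppose that $|\mathcal F|>\kappa^j$. Since $4j(j+1)\le24r^2\le n^2$, Lemma 3 applies with $\tau=(j+1)n^2$ and gives a set $Z$. Among all $X$ with $C_i(X)\in\mathcal F_Z$, let $X^*$ minimise $g_i(X)$, and put $y=g_i(X^*)$. Every member of $\mathcal F_Z$ forces $y$. Splitting according to whether $Y$ contains a member of $\mathcal F_Z$, and using (c), we get
$$\Pr\big[Y\in\mathcal Y_{i-1},\ Z\subseteq Y,\ g_i(Y)<y\big]\le(1+|\Omega|^j)\,e^{-(j+1)n^2}\le e^{-jn^2}.$$
As $|Z|+1\le j$, the set $Z\subseteq X^*$ forces $g_i(X^*)$. This contradicts the minimality of $C_i(X^*)$, so $|\mathcal F|\le\kappa^j$.

Thus $X$ always contains one of at most $M\sum_{j\le2r}\kappa^j\le2M\kappa^{2r}$ fixed sets, each of size greater than $r$. By (a), $1\le2M\kappa^{2r}\Delta$. ■

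### 3.2. From Codes to Bayesian Networks

The hidden set will be drawn from a code. Let $\Sigma$ be an alphabet of size $q\ge2$. A *code* of length $N$ assigns sets $P_1(x),\dots,P_N(x)\subseteq V$ to each word $x\in\Sigma^N$. For $S\subseteq V$, define
$$T(x)=V\setminus\bigcup_jP_j(x),\qquad \mathcal L_j(S)=\{x_j: x\in\Sigma^N,\ P_j(x)\cap S=\emptyset\}.$$
For an integer $s$ with $1\le s\le t$, we call it an *$(s,t,\varepsilon)$-code* if

1. $|T(x)|\ge t$ for every $x$, and
2. $\sum_j\ln^+|\mathcal L_j(S)|\le\varepsilon^2N\ln q$ for every $S$ of size $s$.

The second condition says that, for a typical $j$, knowing only that $P_j(x)$ avoids $S$ leaves few possibilities for $x_j$.

**Construction 1**

The input is a code and a tuple $J_v\in[N]^h$ for each vertex $v$. We write $x_{J_v}\in\Sigma^h$ for the corresponding tuple of symbols.

1. Let $Q_v(x)=\bigcup_{j\in J_v}P_j(x)$. Let $\mathcal P_v$ consist of the sets $Q_v(x)$ that do not contain $v$.
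2. Let $\Omega_v=\{v\}\times\Sigma^h$ and $\Omega=\bigcup_v\Omega_v$.
3. For $Y\subseteq\Omega$ and $P\in\mathcal P_v$, let $f^Y_v(P)=1$ if $P=Q_v(x)$ for some $x$ with $(v,x_{J_v})\in Y$. Otherwise let $f^Y_v(P)=0$.

The scores of $v$ are non-decreasing functions of $Y\cap\Omega_v$. Hence a monotone circuit for $\mathcal P$ becomes a monotone circuit on $\Omega$ of the same size.

**Lemma 5** *Fix $0<\varepsilon\le1/100$, let $n$ be sufficiently large, and let $h=\lceil2\varepsilon^{-5}\ln n\rceil$. For every $(s,t,\varepsilon)$-code of length $N\ge h$, there are tuples $J_v$ with the following property. Every monotone circuit that has ratio $\rho\ge(1+2\varepsilon)s/t$ on the 0/1 scores of the resulting template has size at least $\frac12q^{(1-31\varepsilon)N}$.*

**Proof** **Parameters.** Put
$$u=\lceil\varepsilon s\rceil,\qquad r=\Big\lceil\frac{4N}{\varepsilon h}\Big\rceil\le\frac{5N}{\varepsilon h},\qquad p=n^{-4/\varepsilon}q^{-2\varepsilon^2h},\qquad\Delta=q^{-(1-\varepsilon)N}.$$
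Since $\ln n\le\varepsilon^5h/2$, we have $n^4/p\le q^{3\varepsilon^2h}$, and so
$$(n^4/p)^r\le q^{15\varepsilon N}. \tag{4}$$
Each word $x$ lies in $\prod_j\mathcal L_j(S)$ for every $s$-set $S\subseteq T(x)$. Hence $q^N\le\binom nsq^{\varepsilon^2N}$, which gives
$$q^{N/2}\le\min(n^s,2^n). \tag{5}$$

**Choice of the tuples.** Choose all entries of all tuples independently and uniformly. Call $v$ *heavy* for an $s$-set $S$ if $\sum_{j\in J_v}\ln^+|\mathcal L_j(S)|>2\varepsilon^2h\ln q$, counting repeated entries. By Hoeffding's inequality, this has probability at most $e^{-2\varepsilon^4h}\le n^{-4/\varepsilon}$, independently for different $v$. The probability that some $S$ has $u$ heavy vertices is therefore at most
$$n^{s}\,n^{u}\,n^{-4u/\varepsilon}\le n^{-2s}. \tag{6}$$
The probability that the tuples of some $r$ vertices together miss at least $\varepsilon N$ indices is at most
$$n^r2^Ne^{-\varepsilon rh}\le2^Ne^{-\varepsilon rh/2}\le(2/e^2)^N.$$
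We fix tuples for which neither event occurs.

**Inputs with a large optimum.** Let $x\in\Sigma^N$ be uniform, and let $X=\{(v,x_{J_v}):v\in V\}$. Give each $v\in T(x)$ the parent set $Q_v(x)$, and give the other vertices no parents. All arcs go from $V\setminus T(x)$ to $T(x)$, so this is a DAG and $\mathrm{OPT}(f^X)\ge t$.

If $|A|>r$, the event $A\subseteq X$ is either impossible or fixes at least $(1-\varepsilon)N$ symbols of $x$. This proves condition (a) of Lemma 4.

**Inputs with a small optimum.** Let $Y$ be $p$-random. Call $v$ *lucky* for $S$ if it is not heavy for $S$ and $Y$ meets $\{v\}\times\prod_{j\in J_v}\mathcal L_j(S)$. This has probability at most $pq^{2\varepsilon^2h}=n^{-4/\varepsilon}$, independently for different $v$. Let $\mathcal Y_0$ consist of the inputs for which every $s$-set has fewer than $u$ lucky vertices. As in (6), $\Pr[Y\notin\mathcal Y_0]\le n^{-2s}$. By (4) and (5), $p^r\ge n^{-s}$, so condition (b) holds.

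Take $Y\in\mathcal Y_0$ and a DAG of score at least $s$. In a topological order, let $S$ be the last $s$ vertices of score 1. Any other vertex $v$ of score 1 precedes all of $S$, so its parent set avoids $S$. That parent set is $Q_v(x)$ for some $x$ with $(v,x_{J_v})\in Y$. Hence $x_j\in\mathcal L_j(S)$ for all $j\in J_v$, and $v$ is heavy or lucky for $S$. It follows that
$$\mathrm{OPT}(f^Y)\le s+2(u-1)<(1+2\varepsilon)s\le\rho t.$$

**Circuit size.** The circuit outputs at least $\rho t$ on every $X$ and less than $\rho t$ on $\mathcal Y_0$. By (5), $N\ln q=\mathcal O(n)$, so $r=\mathcal O(n/\log n)$. Since $|\Omega|=nq^h$, each of $r\ln(|\Omega|+1)$, $r\ln(1/p)$ and $\ln(1/\Delta)$ is $\mathcal O(n)$. Thus $r\le n/5$ and condition (c) hold for large $n$. Lemma 4 and (4) give size at least $\frac12q^{(1-\varepsilon)N-30\varepsilon N}$. ■

### 3.3. Lower Bound for BNSL

It remains to find codes with $s\approx\sigma n$, $t=\alpha n$ and almost $e^{R(\sigma,\alpha)n}$ words. Encoding each symbol in its own block of vertices does not work, because $S$ may be dense in some blocks and miss the others. Letting all symbols delete random sets at once, as in superimposed codes (Kautz and Singleton, 1964; Bloom, 1970), loses a constant factor in the exponent, because the deleted sets overlap.

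We instead delete vertices in many rounds, and each round addresses only the survivors of the previous one. Every symbol is spread over many blocks. This combines the ideas of successive decoding (Cover, 1972) and of distributing symbols along an expander (Alon et al., 1995). One round needs the following two objects.

**Lemma 6** *(i) Let $0<\sigma_0<a\le1$ and $\delta>0$. Let $b\ge4$, $d$, $ab$ and $\delta b/d$ be positive integers, and let $q'=\lfloor(1-\sigma_0/a)^{-\delta b}\rfloor$. There are sets $E(c,m)\subseteq[ab]$ of size at most $\delta b/d$, for $c\in[q']$ and $m\in[d]$, with the following property. Whenever $S_1,\dots,S_d\subseteq[ab]$ have total size at least $\sigma_0bd$, fewer than $bd$ symbols $c$ satisfy $E(c,m)\cap S_m=\emptyset$ for all $m$.*

*(ii) For all $N,d\ge1$ and $\theta>0$, there are permutations $\pi_1,\dots,\pi_d$ of $[N]$ with the following property. For every $z:[N]\to[0,1]$ with mean $\bar z$, fewer than $N/(\theta^2d)$ indices $j$ satisfy $\frac1d\sum_mz(\pi_m(j))\le\bar z-\theta$.*

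**Proof** (i) Form each $E(c,m)$ from $\delta b/d$ independent uniform elements of $[ab]$. Fix $S_1,\dots,S_d$. By the AM–GM inequality, a symbol avoids them with probability
$$\prod_m\Big(1-\frac{|S_m|}{ab}\Big)^{\delta b/d}\le(1-\sigma_0/a)^{\delta b}\le1/q'.$$
So $bd$ or more symbols avoid them with probability at most $1/(bd)!$. There are at most $2^{bd}<(bd)!$ choices of $S_1,\dots,S_d$.

(ii) Choose the permutations independently and uniformly. Let $U,B\subseteq[N]$ with $|B|\ge N/(\theta^2d)$. By Hoeffding's inequality,
$$\sum_m|\pi_m(B)\cap U|>d|B|\big(|U|/N-\theta\big)$$
fails with probability at most $e^{-2N}<4^{-N}$. Fix permutations for which it holds for all such pairs. Integrating over the sets $U=\{j:z(j)>y\}$, for $y\in[0,1]$, gives $\sum_{j\in B}\sum_mz(\pi_m(j))>d|B|(\bar z-\theta)$. Hence the indices in the statement cannot form such a set $B$. ■

Fix $0<\sigma<\alpha<1$, write $R=R(\sigma,\alpha)>0$, and fix $0<\varepsilon<R/2$. We choose constants in the following order.

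- Choose $\sigma_0\in(0,\sigma)$ and a rational $\delta\in(0,1/2]$ such that, with $K=\lfloor(1-\alpha)/\delta\rfloor$ and $a_i=1-i\delta$,
$$\sum_{i=1}^K\delta\ln\frac{a_{i-1}}{a_{i-1}-\sigma_0}>R-\varepsilon/2. \tag{7}$$
This is possible by the first integral in (1). Put $\theta=(\sigma-\sigma_0)/2$ and $\gamma=\gamma_K=\varepsilon^2/(1+2K/R)$.
- For $i=K,K-1,\dots,1$, choose $d_i$ so large that $\eta_i=1/(\theta^2d_i)$ satisfies $\eta_i\le\min(1/2,\gamma)$ and $H(\eta_i)\le\gamma_i/4$. Then put $\gamma_{i-1}=\gamma_i/(4d_i^2)$.
- Choose $b\ge4$ such that every $\delta b/d_i$ is an integer. Let $q_i=\lfloor(1-\sigma_0/a_{i-1})^{-\delta b}\rfloor$ and $q=\prod_iq_i$. Take $b$ so large that $\ln(bd_i)/b\le\gamma_i/(4d_i)$ for all $i$ and, using (7), $\ln q\ge(R-\varepsilon/2)b$.

**Construction 2**

1. Let $N=\lfloor n/b\rfloor$. Fix a linear order on $V$ and disjoint blocks $V_1,\dots,V_N\subseteq V$ of size $b$.
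2. For each $i\in[K]$, take sets $E_i(c,m)$ and permutations $\pi_{i,m}$ from Lemma 6, with $a=a_{i-1}$ and $d=d_i$.
3. Let $\Sigma=[q_1]\times\dots\times[q_K]$. For $x\in\Sigma^N$, write $x_j=(x_{1,j},\dots,x_{K,j})$, and put $A_{0,j}(x)=V_j$.
4. For $i=1,\dots,K$ and each $j$, obtain $A_{i,j}(x)$ from $A_{i-1,j}(x)$ as follows.
   - Number the vertices of $A_{i-1,j}(x)$ as $1,\dots,a_{i-1}b$ in increasing order.
   - For each $m\in[d_i]$, delete the vertices whose numbers lie in $E_i(x_{i,j'},m)$, where $j'=\pi_{i,m}^{-1}(j)$.
   - At most $\delta b$ vertices have been deleted. Delete the largest remaining ones until exactly $a_ib$ are left.
5. Let $\Gamma$ be the undirected graph on $[N]$ that joins $j$ to $\pi_{i,m}(j)$ for all $i$, $m$ and $j$. Let $P_j(x)$ be the set of all deleted vertices in the blocks at distance at most $2K$ from $j$ in $\Gamma$.

**Lemma 7** *For all sufficiently large $n$, Construction 2 gives a $(\lceil\sigma n\rceil,\alpha n,\varepsilon)$-code with $q^N\ge e^{(R-\varepsilon)n}$. For each $j$, the size of $\bigcup_xP_j(x)$ is bounded by a constant that depends only on $\sigma$, $\alpha$ and $\varepsilon$.*

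**Proof** Each block keeps $a_Kb\ge\alpha b$ vertices, and no vertex outside the blocks is deleted. Hence $|T(x)|\ge\alpha n$. The bound on $q^N$ follows from the choice of $b$. The last claim holds because $\Gamma$ has bounded degree. It remains to bound the lists for a set $S$ of size $\lceil\sigma n\rceil$.

For large $n$, the function $z(j)=|S\cap V_j|/b$ has mean at least $\sigma_0+\theta$. Call $j$ *good in round $i$* if $\sum_m|S\cap V_{\pi_{i,m}(j)}|\ge\sigma_0bd_i$, and *bad* otherwise. By Lemma 6(ii), at most $\eta_iN$ indices are bad in round $i$.

Call $x$ *$\nu$-consistent at $j$* if it never deletes a vertex of $S$ from a block at distance at most $\nu$ from $j$. For $\nu\ge1$, such a word is $(\nu-1)$-consistent at $j$ and at every neighbour of $j$. Define
$$\mathcal A_{i,j}=\{A_{i,j}(x):x\text{ is }2i\text{-consistent at }j\},$$
$$\mathcal X_{i,j}=\{x_{i,j}:x\text{ is }(2i-1)\text{-consistent at }j\}.$$
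The condition $P_j(x)\cap S=\emptyset$ means that $x$ is $2K$-consistent at $j$. Therefore $\mathcal L_j(S)\subseteq\prod_i\mathcal X_{i,j}$. Let
$$\lambda_i=\frac1{bN}\sum_j\ln^+|\mathcal A_{i,j}|,\qquad\xi_i=\frac1{bN}\sum_{j\text{ good in round }i}\ln^+|\mathcal X_{i,j}|.$$
Note that $\lambda_0=0$.

**Decoding the symbols.** Let $j$ be good in round $i$, and let $x$ be $(2i-1)$-consistent at $j$. For each $m$, the set $A_{i-1,\pi_{i,m}(j)}(x)$ belongs to $\mathcal A_{i-1,\pi_{i,m}(j)}$ and contains $S\cap V_{\pi_{i,m}(j)}$. Fixing these $d_i$ sets fixes, for each $m$, the set $S_m$ of numbers that the vertices of $S$ receive in that block. None of these vertices is deleted, so $E_i(x_{i,j},m)\cap S_m=\emptyset$ for all $m$. By Lemma 6(i),
$$|\mathcal X_{i,j}|\le bd_i\prod_m|\mathcal A_{i-1,\pi_{i,m}(j)}|.$$
Since the $\pi_{i,m}$ are permutations, taking logarithms and summing over good $j$ gives
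$$\xi_i\le d_i\lambda_{i-1}+\frac{\ln(bd_i)}b. \tag{8}$$

**Decoding the blocks.** Let $x$ be $2i$-consistent at $j$. Let $\varphi_j$ be the fraction of $m\in[d_i]$ for which $\pi_{i,m}^{-1}(j)$ is bad in round $i$. The set $A_{i,j}(x)$ is determined by three things:

- the set $A_{i-1,j}(x)\in\mathcal A_{i-1,j}$;
- the symbols $x_{i,j'}\in\mathcal X_{i,j'}$ of the good indices $j'=\pi_{i,m}^{-1}(j)$;
- the union of the sets $E_i(x_{i,j'},m)$ contributed by the bad indices.

This union is a subset of $[b]$ of size at most $\delta\varphi_jb\le b/2$, so it has at most $e^{bH(\delta\varphi_j)}$ possible values. The mean of $\delta\varphi_j$ over $j$ is at most $\eta_i\le1/2$. By the concavity of $H$,
$$\lambda_i\le\lambda_{i-1}+d_i\xi_i+H(\eta_i). \tag{9}$$

**Induction over the rounds.** Suppose that $\lambda_{i-1}\le\gamma_{i-1}$. Then (8) gives $\xi_i\le\gamma_i/(2d_i)$, and (9) gives $\lambda_i\le\gamma_i/4+\gamma_i/2+\gamma_i/4=\gamma_i$. Hence $\xi_i\le\gamma$ for all $i$. For bad indices we use $|\mathcal X_{i,j}|\le q_i$. Since $\ln q\ge Rb/2$,
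$$\sum_j\ln^+|\mathcal L_j(S)|\le\sum_{i=1}^K\big(\xi_ibN+\eta_iN\ln q_i\big)\le\gamma N(Kb+\ln q)\le\varepsilon^2N\ln q.$$
■

Lemmas 5 and 7 together give the main theorem.

**Theorem 8** *For all $\rho\in(0,1]$ and $\zeta>0$, there is a constant $C$ such that the following holds for all sufficiently large $n$. There is a template on $n$ vertices, with at most $C\log n$ candidate parents per vertex, for which every monotone circuit with ratio $\rho$ on 0/1 scores has size at least $\beta(\rho)^{(1-\zeta)n}$.*

**Proof** We may assume $\zeta<1$. Since $\beta$ is continuous on $(0,1]$, there is $\rho'\in(0,\rho)$ with $\ln\beta(\rho')>(1-\zeta/2)\ln\beta(\rho)$. By Observation 1, there is $\alpha<1$ such that $\sigma=\rho'\alpha$ satisfies $R(\sigma,\alpha)=\ln\beta(\rho')$. Take the code of Lemma 7, with $\varepsilon$ so small that $(1+2\varepsilon)\rho'<\rho$.

For large $n$, we have $N\ge h$ and $(1+2\varepsilon)\lceil\sigma n\rceil/(\alpha n)\le\rho$. Lemma 5 gives a template that requires size at least
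$$\tfrac12\exp\big((1-31\varepsilon)(\ln\beta(\rho')-\varepsilon)n\big).$$
For small enough $\varepsilon$ and large $n$, this is at least $\beta(\rho)^{(1-\zeta)n}$. The candidate parents of $v$ lie in $\bigcup_{j\in J_v}\bigcup_xP_j(x)$, which has size $\mathcal O(h)=\mathcal O(\log n)$. ■

These templates have $|\mathcal P|=n^{\mathcal O(1)}$. By Proposition 2, the base $\beta(\rho)$ in Theorem 8 cannot be increased. Table 1 compares it with the base $2^\rho$, which Kundu et al. achieve for all non-negative scores. By Observation 1, the quotient $\rho/\log_2\beta(\rho)$ of the two exponents is at most $e\ln2$. It tends to 1 as $\rho\to1$.

| Ratio $\rho$ | 1/3 | 1/2 | 2/3 | 0.9 | 0.99 | 1 |
|---|---|---|---|---|---|---|
| Lower bound $\beta(\rho)$ | 1.148 | 1.250 | 1.385 | 1.697 | 1.945 | 2 |
| Upper bound $2^\rho$ | 1.260 | 1.414 | 1.587 | 1.866 | 1.986 | 2 |

Table 1: Bases of the monotone circuit size, rounded to three decimals.

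## 4. Lower bound for vanishing approximation ratios

When $\rho\to0$, the algorithm of Kundu et al. with $\lfloor1/\rho\rfloor$ equal buckets has ratio at least $\rho$ and size $\mathcal O^*(2^{(1+o(1))\rho n})$. In this range the loss caused by overlapping deletions is negligible, so a random superimposed code can replace Construction 2.

**Theorem 9** *Let $\rho=\rho(n)$ satisfy $\rho\to0$ and $\rho n/(\ln n\ln\ln n)\to\infty$, and fix $\zeta>0$. For all sufficiently large $n$, there is a template on $n$ vertices with $|\mathcal P|=n^{\mathcal O(\log\log n)}$ for which every monotone circuit with ratio $\rho$ on 0/1 scores has size at least $\beta(\rho)^{(1-\zeta)n}$.*

**Proof** Fix a small $\varepsilon\le1/100$, and put
$$t=(1-\varepsilon)\frac ne,\qquad s=\lfloor(1-2\varepsilon)\rho t\rfloor,\qquad q=\big\lceil(\ln n)^{2/\varepsilon^2}\big\rceil,$$
$$m=\Big\lceil\frac ns\ln q\Big\rceil,\qquad N=\Big\lfloor\frac nm\Big\rfloor.$$
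Then $(1-o(1))s\le N\ln q\le s$ and $N=\omega(\log n)$. For each $j\in[N]$ and $c\in[q]$, form a set $E(j,c)$ from $m$ independent uniform vertices. Let $P_j(x)=E(j,x_j)$. We show that this is an $(s,t,\varepsilon)$-code with probability $1-o(1)$.

**Size of $T(x)$.** For fixed $x$, the number $|T(x)|$ depends on $Nm\le n$ independent draws, and each draw affects it by at most 1. Its mean is at least $n(1-1/n)^n=(1-o(1))n/e$. So it falls below $t$ with probability $e^{-\Omega(n)}$. There are only $q^N\le e^s=e^{o(n)}$ words.

**Size of the lists.** A fixed $s$-set $S$ avoids $E(j,c)$ with probability $(1-s/n)^m\le1/q$, independently for the $qN$ pairs $(j,c)$. Let $L=\lceil2s\ln n\rceil\ge e^2N$. Then $\sum_j|\mathcal L_j(S)|\ge L$ with probability at most $(eN/L)^L\le n^{-2s}$. By a union bound and concavity, with probability $1-o(1)$ every $s$-set satisfies
$$\frac1N\sum_j\ln^+|\mathcal L_j(S)|\le\ln(1+L/N)\le2\ln\ln n\le\varepsilon^2\ln q.$$
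Here we used $L/N=\mathcal O(\ln n\ln\ln n)$.

**Circuit size.** We have $(1+2\varepsilon)s/t\le\rho$ and $N\ge h$, so Lemma 5 applies. For large $n$, it gives size at least $\exp((1-35\varepsilon)\rho n/e)$. By Observation 1, this is at least $\beta(\rho)^{(1-\zeta)n}$ for large $n$ if $35\varepsilon<\zeta$. Finally, $Q_v(x)$ depends only on $x_{J_v}$, so $|\mathcal P|\le nq^h=n^{\mathcal O(\log\log n)}$. ■

In this range $(n+|\mathcal P|)^{\mathcal O(1)}=\beta(\rho)^{o(n)}$, so Proposition 2 again matches the lower bound. Random choices, such as a random partition into buckets, do not help in either range.

**Corollary 10** *Theorems 8 and 9 also hold for the maximum size of a circuit in any distribution over monotone circuits that, for each 0/1 score $f$, outputs a value between $\rho\cdot\mathrm{OPT}(f)$ and $\mathrm{OPT}(f)$ with probability at least $2/3$.*

**Proof** Use the template for $\zeta/2$. Draw $\mathcal O(|\mathcal P|)$ independent circuits, and compute the median of their outputs with $\mathcal O(|\mathcal P|^2)$ min and max gates. By Hoeffding's inequality and a union bound over the $2^{|\mathcal P|}$ inputs, some outcome has ratio $\rho$ on all 0/1 scores. The size grows by a factor of $|\mathcal P|^{\mathcal O(1)}=\beta(\rho)^{o(n)}$. ■

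## 5. Conclusion

We determined the time–approximation trade-off of monotone circuits for Bayesian network structure learning with 0/1 scores. For every fixed ratio $\rho$, the optimal base on inputs of polynomial size is $\beta(\rho)=1+\rho(1-\rho)^{(1-\rho)/\rho}$, and logarithmically many candidate parents already force it. The same expression is optimal for vanishing ratios $\rho=\omega(\log n\log\log n/n)$ on inputs of size $n^{\mathcal O(\log\log n)}$. In both ranges, no choice of partial orders or of monotone recurrences divides the exponent of Kundu et al. by more than $e\ln2$. The proofs give no bound for constant in-degree or for non-monotone algorithms.
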